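\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\nD}{\|\Delta\|_1}

\title{An Elementary Proof of the Complex-Valued\\ Correlation Hub Screening Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the main theorem of Firouzi, Wei and Hero on spectral correlation screening. The theorem approximates the mean number of vertices of degree at least $\delta$ in a sample correlation graph, and the probability that such a vertex exists. We prove it by counting vertex sets that contain a hub and differentiating the generating function of that count. No Poisson approximation theorem is invoked. One constant has to be corrected: for $\delta\ge2$ the stated Poisson rate is false, even for independent variables, and must be divided by an explicit mean cluster size. With this correction all the original error bounds are obtained, over the whole original range of parameters.
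\end{abstract}

\section{Introduction}

Hub screening looks for variables that are strongly correlated with at least $\delta$ others, when the number $p$ of variables is far larger than the number $m$ of samples. Hero and Rajaratnam developed it for real data \cite{HR11,HR12}. Firouzi, Wei and Hero \cite{FWH} extended it to complex data in order to screen the Fourier coefficients of a multivariate time series. Their main result \cite[Theorem 2]{FWH} approximates the mean number of hubs by an explicit quantity $\Lambda$, and the probability of finding a hub by $1-e^{-\Lambda/\varphi(\delta)}$, with $\varphi(1)=2$ and $\varphi(\delta)=1$ for $\delta\ge2$. The argument given there expands the hub indicators by inclusion--exclusion and applies the Chen--Stein theorem \cite{AGG} to the number of stars in the graph.

The difficulty with stars is that they occur in clusters: $\delta+1$ mutually close points carry $\delta+1$ of them. For real elliptical data, Wei, Rajaratnam and Hero \cite{WRH} showed that the limit law is accordingly compound Poisson. For independent points in Euclidean space, the maximum degree is treated by Penrose \cite[Theorem 6.3]{Pen} and Otsuka \cite[Theorems 2.1 and 2.2]{Ots}, who sort the graphs on $\delta+1$ vertices by isomorphism type and use Poisson limits for the resulting counts. These works rest on Stein's method. They yield more than the probability of a discovery, but for more special models than that of \cite{FWH}.

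In this paper we prove the theorem directly, as Theorem \ref{thm:main}. Each set of $\delta+1$ vertices receives a single indicator, so clusters need no separate treatment. One symmetry argument gives both the mean number of hubs and the Poisson rate. The one-line identity \eqref{eq:ode} takes the place of the Chen--Stein theorem. The value $\varphi(\delta)=1$ turns out to be wrong for every $\delta\ge2$, so the statement of \cite{FWH} cannot be proved verbatim. We prove it with the correct constant and unchanged error terms.

The ingredients have precedents. Counting vertex sets is standard for geometric graphs \cite{SB,Pen}, and the clustering effect is that of \cite{Pen,WRH,Ots}. Comparing hubs with stars and evaluating the density on the diagonal come from \cite{HR12,FWH}. Identity \eqref{eq:ode} amounts to testing Chen's characterization of the Poisson law \cite{Chen} on the functions $t^w$ only, as Tikhomirov \cite{Tik} did with characteristic functions for normal approximation. The three errors it produces are the familiar ones of \cite{AGG}. Hu \cite[Section 5]{Hu} also differentiates a generating function, to study vertices of low degree among independent uniform points on a sphere. Our contribution is to combine these into a self-contained proof under the dependence condition of \cite{FWH}.

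Section \ref{sec:spec} briefly recalls why frequencies can be screened separately; it is not used afterwards. Section \ref{sec:screen} contains the theorem and its proof. Section \ref{sec:app} describes the effect of the correction on p-values.

\subsection{Notation}

Fix integers $m>2$ and $\delta\ge1$. Let $\T$ be the unit sphere of $\mathbb C^{m-1}$ and $\sigma$ its uniform probability measure. Densities are taken with respect to products of $\sigma$, and $\E_0$ denotes expectation for independent uniform points of $\T$. A \emph{phase} is a complex scalar of modulus one. Constants implied by $O(\cdot)$ depend only on $m$, $\delta$ and the bound $M$ introduced below. We set $0^0=1$.

\section{Spectral Components of Stationary Time Series}
\label{sec:spec}

Let $X^{(1)},\dots,X^{(p)}$ be real and jointly stationary, with absolutely summable covariances $c^{(i,j)}(t)=\cov(X^{(i)}(s+t),X^{(j)}(s))$. With $\omega=e^{-2\pi\sqrt{-1}/n}$, put
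\[
Y^{(i)}(a)=\frac1{\sqrt n}\sum_{s=0}^{n-1}\omega^{as}X^{(i)}(s),
\qquad
\mathrm{avg}^{(i,j)}(n)=\frac1n\sum_{s=0}^{n-1}\sum_{t\ge s}|c^{(i,j)}(t)| .
\]

\begin{prop}
For distinct $a,b\in\{0,\dots,n-1\}$,
\[
|\cov(Y^{(i)}(a),Y^{(j)}(b))|\le \mathrm{avg}^{(i,j)}(n)+\mathrm{avg}^{(j,i)}(n).
\]
\end{prop}

\begin{proof}
The covariance is $n^{-1}\sum_{|t|<n}c^{(i,j)}(t)\,\omega^{at}\sum_s\omega^{(a-b)s}$, where $s$ takes $n-|t|$ consecutive values. A sum over $n$ consecutive values vanishes, so the inner sum has modulus at most $|t|$. Positive lags then contribute at most $\mathrm{avg}^{(i,j)}(n)$, and negative lags at most $\mathrm{avg}^{(j,i)}(n)$.
\end{proof}

This gives \cite[Theorem 1]{FWH} under two conditions used in its proof there: the variances stay away from zero, and $|c^{(i,j)}|$ is even.

\section{Complex-Valued Correlation Hub Screening}
\label{sec:screen}

\subsection{Statistical Model and Screening Procedure}

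The entries of a sample correlation or partial correlation matrix are inner products of unit vectors, called U-scores. As in \cite[Theorem 2]{FWH}, we start from arbitrary random points $\bU_1,\dots,\bU_p$ of $\T$, with $p>\delta$. For an index set $S$, write $\bU_S=(\bU_i)_{i\in S}$ and let $f_S$ be its density. The densities in \cite{FWH} are bounded and differentiable, and the constants there depend on bounds for them and their gradients. We make this explicit.
\begin{itemize}
\item[(A1)] $f_S\le M$ for every $S$.
\item[(A2)] $f_S$ is $M$-Lipschitz when $|S|=\delta+1$.
\end{itemize}
Given $\rho\in[0,1)$, call $u,v\in\T$ \emph{adjacent} if $|u^Hv|\ge\rho$. This defines a random graph on $\{1,\dots,p\}$. Let $d_i$ be the degree of $i$, and let $N_{\delta,\rho}$ be the number of hubs, that is, of vertices with $d_i\ge\delta$. Put
\[
r=(1-\rho^2)^{1/2},\qquad P_0=r^{2(m-2)} .
\]
Note that $1-\rho\le r^2\le2(1-\rho)$. Adjacent points are at distance at most $\sqrt2\,r$ once one of them is multiplied by a suitable phase.

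Dependence is measured as in \cite{FWH}. Fix $1\le k\le p$, and for each $i$ a nonrandom list $L_i$ of at most $k$ indices, its nearest neighbors. Any choice of lists is allowed. The complementary nearest neighbor set of $S$ is
\[
A(S)=\{1,\dots,p\}\setminus\Big(S\cup\bigcup_{i\in S}L_i\Big).
\]
Let $\Delta(S)\in[0,\infty]$ be the least number such that the conditional density of $\bU_S$ given $\bU_{A(S)}$ differs from $f_S$ by at most $\Delta(S)f_S$ almost everywhere. Let $\nD$ be the average of $\Delta(S)$ over $|S|=\delta+1$. From now on $S$ and $T$ denote sets of this size.

\subsection{Properties of U-scores}

Among $\delta+1$ points of $\T$, a \emph{center} is a point adjacent to all the others. Let $H$ be the number of centers and $I=\mathbf 1\{H>0\}$. For the Euclidean analogue, take $\bV_0=0$ and independent uniform points $\bV_1,\dots,\bV_\delta$ of the unit ball of $\mathbb C^{m-2}$. Let $H^*\ge1$ count the $\bV_i$ that are within distance $1$ of all the others, and define
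\begin{equation}\label{eq:phi}
\varphi_m(\delta)=1\big/\,\E[1/H^*].
\end{equation}
Then $\varphi_m(1)=2$. Also $\varphi_m(\delta)>1$ for every $\delta$, since $H^*=\delta+1$ when all $|\bV_i|\le1/2$.

\begin{lem}\label{lem:unif}
A uniform point of $\T$ is adjacent to a given point with probability $P_0$. Moreover,
\[
\E_0H=(\delta+1)P_0^\delta,\qquad
\E_0I=(\delta+1)P_0^\delta\big(1/\varphi_m(\delta)+O(r^2)\big).
\]
\end{lem}

\begin{proof}
Take the given point to be $u_0=(1,0,\dots,0)$. Up to a phase, a uniform point is $(\sqrt{1-|z|^2},z)$, where $z\in\mathbb C^{m-2}$ has a unitarily invariant law. Writing the point as a normalized Gaussian vector shows that $|z|^2$ is $\mathrm{Beta}(m-2,1)$, so $z$ is uniform in the unit ball. Adjacency to $u_0$ means $|z|\le r$. This gives $P_0$ and $\E_0H$.

Given that $u_0$ is a center, the other points $u_i$ have $z_i=r\bV_i$, and
\[
|u_i^Hu_j|^2=1-r^2|\bV_i-\bV_j|^2+O(r^4).
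\]
Thus $H=H^*$ unless some $|\bV_i-\bV_j|^2$ is within $O(r^2)$ of $1$, an event of probability $O(r^2)$. Finally, giving each center the weight $1/H$ shows that $\E_0I=(\delta+1)P_0^\delta\,\E_0[1/H\mid u_0\text{ is a center}]$.
\end{proof}

Applying (A1) and integrating out leaves one at a time, we get for any fixed forest with $j$ edges
\begin{equation}\label{eq:forest}
\P(\text{the graph contains the forest})\le MP_0^{\,j}.
\end{equation}

Let $\bar f$ be the average of $f_S$ over all $S$ and over independent uniform phases applied to its arguments. The functional $J$ of \cite{FWH} is, in our normalization,
\[
J=\int_\T\bar f(u,\dots,u)\,d\sigma(u).
\]

\begin{lem}\label{lem:diag}
Let $g\ge0$ be a bounded symmetric function of $u_0,\dots,u_\delta\in\T$, invariant under a common unitary map and under separate phases. Suppose $g$ vanishes unless every $u_j$ is, up to a phase, within distance $s$ of $u_0$. Then
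\begin{equation}\label{eq:diag}
\sum_S\E\, g(\bU_S)=\binom p{\delta+1}\big(J+O(s)\big)\,\E_0\,g .
\end{equation}
Consequently $J\ge1/2$ for all $p\ge p_0$, where $p_0$ depends only on $m,\delta,M$.
\end{lem}

\begin{proof}
The left side is $\binom p{\delta+1}\E_0[g\bar f]$. As $\bar f$ is Lipschitz and phase invariant, it equals $\bar f(u_0,\dots,u_0)+O(s)$ wherever $g\ne0$. By unitary invariance, $\E_0[g\mid u_0]$ is constant. This proves \eqref{eq:diag}.

For the last claim, consider the caps $\{v:|v^Hu|^2\ge1-s^2\}$, which have measure $q=s^{2(m-2)}$. Let $g$ be the measure of the intersection of the caps around $u_0,\dots,u_\delta$, so that $\E_0g=q^{\delta+1}$. Let $\nu(v)$ count the $\bU_i$ whose cap contains $v$. Since $\int\nu\,d\sigma=pq$, Jensen's inequality gives
\[
\sum_Sg(\bU_S)=\int\binom{\nu}{\delta+1}d\sigma\ge\frac{(pq-\delta)_+^{\delta+1}}{(\delta+1)!}.
\]
By \eqref{eq:diag}, $J\ge(1-\delta/(pq))_+^{\delta+1}-O(s)$. Choose $s$ small and then $p$ large.
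\end{proof}

\subsection{Number of Hub Discoveries in the High-Dimensional Limit}

Following \cite{FWH}, define
\[
\Lambda=p\binom{p-1}\delta P_0^\delta J,\qquad
\eta=p^{1/\delta}(p-1)P_0,\qquad
Q=\eta\,(k/p^{1/\delta})^{\delta+1}.
\]
The bounds below are those of \cite[Theorem 2]{FWH}, with $\varphi_m(\delta)$ in place of $\varphi(\delta)$.

\begin{thm}\label{thm:main}
Under (A1) and (A2),
\begin{equation}\label{eq:mean}
|\E N_{\delta,\rho}-\Lambda|=O\big(\eta^\delta\max\{\eta p^{-1/\delta},(1-\rho)^{1/2}\}\big).
\end{equation}
If $(p-1)P_0\le1$ and $N^*$ is Poisson with mean $\Lambda/\varphi_m(\delta)$, then
\begin{multline}\label{eq:prob}
|\P(N_{\delta,\rho}>0)-\P(N^*>0)|\\
=\begin{cases}
O\big(\eta^\delta\max\{\eta^\delta(k/p)^{\delta+1},Q,\nD,p^{-1/\delta},(1-\rho)^{1/2}\}\big),&\delta>1,\\[2pt]
O\big(\eta\max\{\eta(k/p)^2,\nD,p^{-1},(1-\rho)^{1/2}\}\big),&\delta=1.
\end{cases}
\end{multline}
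If (A1) is assumed only for sets of at most $2\delta+2$ indices, the same holds with $k/p$ in place of $(k/p)^2$ in the case $\delta=1$.
\end{thm}

\begin{proof}
Put $\mu=\eta^\delta$, which is of order $p^{\delta+1}P_0^\delta$, and note that $(p-1)P_0=\eta p^{-1/\delta}$. Write
\[
I_S=I(\bU_S),\qquad \pi_S=\E I_S=O(P_0^\delta),\qquad W=\sum_SI_S,\qquad\lambda=\E W .
\]
Counting stars in two ways gives $\sum_SH(\bU_S)=\sum_i\binom{d_i}\delta$. So Lemma \ref{lem:unif} and \eqref{eq:diag}, with $g=H$ and with $g=I$, yield
\begin{equation}\label{eq:first}
\E\sum_i\binom{d_i}\delta=\Lambda+O(\mu r),\qquad
\lambda=\Lambda/\varphi_m(\delta)+O(\mu r).
\end{equation}

\emph{The mean.} For every integer $d\ge0$,
\[
0\le\binom d\delta-\mathbf 1\{d\ge\delta\}\le(d-\delta)\binom d\delta=(\delta+1)\binom d{\delta+1}.
\]
By \eqref{eq:forest}, $\E\sum_i\binom{d_i}{\delta+1}\le Mp\,((p-1)P_0)^{\delta+1}=M\mu\eta p^{-1/\delta}$. With \eqref{eq:first}, this proves \eqref{eq:mean}.

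\medskip
\emph{The probability of a discovery.} There is a hub exactly when $W>0$. For $0\le t\le1$ let $G(t)=\E\,t^W$ and
\[
D(t)=G'(t)-\lambda G(t)=\sum_S\big(\E[I_S\,t^{W-I_S}]-\pi_S\,\E\,t^W\big).
\]
Integrating the derivative of $e^{-\lambda t}G(t)$ gives
\begin{equation}\label{eq:ode}
e^{-\lambda}-\P(W=0)=\int_0^1e^{-\lambda t}D(t)\,dt .
\end{equation}
Both probabilities in \eqref{eq:prob} are $O(\mu)$, so we may assume that $r$ is below a small constant. Then $\int_0^1e^{-\lambda t}dt\le\min\{1,1/\lambda\}=O(\min\{1,1/\mu\})$. Indeed, for $p\ge p_0$ we have $\mu=O(\lambda)$ by \eqref{eq:first} and $J\ge1/2$, and otherwise $\mu\le p<p_0$. Hence
\begin{equation}\label{eq:reduce}
|\P(N_{\delta,\rho}>0)-\P(N^*>0)|=O\Big(\mu r+\min\{1,1/\mu\}\max_t|D(t)|\Big).
\end{equation}

In the term of $D(t)$ indexed by $S$, replace both exponents by $W_S=\sum_{T\subseteq A(S)}I_T$. Conditioning on $\bU_{A(S)}$ shows that
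\begin{equation}\label{eq:dec}
|\E[(I_S-\pi_S)Z]|\le\pi_S\,\Delta(S)\,\E|Z|
\end{equation}
for any bounded function $Z$ of $\bU_{A(S)}$, in particular for $Z=t^{W_S}$. Since $|t^x-t^y|\le|x-y|$ for integers $x,y\ge0$,
\[
|D(t)|\le\sum_S\pi_S\Delta(S)+\sum_S\sum_{T\not\subseteq A(S)}\big(\pi_S\pi_T+\mathbf 1\{T\ne S\}\,\E[I_SI_T]\big).
\]
The first sum is $O(\mu\nD)$. For each $S$ there are $O(kp^\delta)$ sets $T\not\subseteq A(S)$. The products $\pi_S\pi_T$, and the terms $\E[I_SI_T]$ with $S,T$ disjoint, are $O(P_0^{2\delta})$ by \eqref{eq:forest}. Together they contribute $O(\mu^2k/p)$. If $S\ne T$ overlap, then $|S\cup T|=\delta+1+j$ with $1\le j\le\delta$, and $I_SI_T=1$ forces a spanning tree on $S\cup T$. By \eqref{eq:forest} and $(p-1)P_0\le1$, these terms contribute $\sum_jO(p^{\delta+1+j}P_0^{\delta+j})=O(\mu\eta p^{-1/\delta})$. As $\eta\min\{1,1/\mu\}\le1$, \eqref{eq:reduce} becomes
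\begin{equation}\label{eq:basic}
|\P(N_{\delta,\rho}>0)-\P(N^*>0)|=O\big(\mu\max\{\min\{1,\mu\}\,k/p,\ \nD,\ p^{-1/\delta},\ r\}\big).
\end{equation}

For $\delta>1$ this implies \eqref{eq:prob}. If $k\le p^{1/\delta}$ then $k/p\le p^{-1/\delta}$, and otherwise $Q\ge\eta\ge\min\{1,\mu\}$. So far (A1) has been used for at most $2\delta+2$ indices, and everything is proved except the exponent $2$ on $k/p$ when $\delta=1$.

\medskip
\emph{The exponent $2$ when $\delta=1$.} We carry the same replacement one step further. The sets $S,T$ are now pairs. Deleting from the exponents the pairs that meet $S$ changes $D(t)$ by $O(p^3P_0^2)=O(\eta^2/p)$. What remains of each exponent is $W_S$ plus the indicators of the $O(kp)$ pairs $T$ with
\begin{equation}\label{eq:near}
T\cap S=\emptyset,\qquad T\not\subseteq A(S).
\end{equation}
Remove these one at a time, using $t^{x+I_T}=t^x+(t-1)I_T\,t^x$. In each new term, lower $x$ to the number $W_{ST}$ of edges inside $A(S)\cap A(T)$. This drops $O(kp)$ indicators $I_{T'}$, with $T'\ne T$ and $T'\cap S=\emptyset$, and each costs $O(P_0^3)$ by \eqref{eq:forest}. Therefore
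\[
|D(t)|\le\sum_{S,T}|E_{ST}|+O\big(\eta\nD+\eta^2/p+\eta^3(k/p)^2\big),
\qquad E_{ST}=\E[(I_S-\pi_S)I_TZ],
\]
where $Z=t^{W_{ST}}$ and the sum is over \eqref{eq:near}. Label $S=\{i,a\}$ and $T=\{j,b\}$ so that $j\in L_i$, and put $R=\{a,b\}$. There are three cases.

(i) Suppose $S\subseteq A(T)$. Applying \eqref{eq:dec} to $T$ and then to $S$ gives $|E_{ST}|\le\pi_S\pi_T(2\Delta(T)+\Delta(S))$. The total is $O(\eta^2\nD)$.

(ii) Suppose $i,j\in A(R)$. Then $\bU_{A(R)}$ determines $\bU_i$, $\bU_j$ and $Z$. The conditional density of $\bU_R$ differs from $1$ by at most $M\Delta(R)+|f_R-1|$; let $\epsilon_R$ be the integral of this function. Replace the conditional density by $1$, and bound the error using $f_{\{i,j\}}\le M$. This gives
\[
\E[I_SI_TZ]=P_0^2(\E Z+O(\epsilon_R)),\quad
\E[I_TZ]=P_0(\E Z+O(\epsilon_R)),\quad
\pi_S=P_0(1+O(\epsilon_R)).
\]
Since also $\pi_S\le MP_0$, we get $E_{ST}=O(P_0^2\epsilon_R)$. For disjoint pairs $R$, the functions $f_R-1$ are projections of the full joint density $f$ onto mutually orthogonal subspaces of $L^2(\sigma^p)$. Their squared norms thus sum to at most $\|f\|_2^2\le M$. Averaging over all families of $\lfloor p/2\rfloor$ disjoint pairs and using Cauchy--Schwarz, the mean of $\epsilon_R$ over $R$ is $O(\nD+p^{-1/2})$. Each $R$ arises $O(kp)$ times, so the total is $O(\eta^2(k/p)(\nD+p^{-1/2}))$.

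(iii) Suppose neither holds. As (i) fails, $y\in L_x$ for some $x\in T$ and $y\in S$. If $(x,y)\ne(j,i)$, we can choose the two indices other than $j,y$ freely and then read $j,y$ from lists. If $(x,y)=(j,i)$, choose $a,b$ freely. As (ii) fails, one of $i,j$ is in $L_a\cup L_b$, and the other is in the list of that one. There are thus $O(p^2k^2)$ terms, each $O(P_0^2)$, and the total is $O(\eta^2(k/p)^2)$.

Since $(k/p)p^{-1/2}\le(k/p)^2+1/p$, we obtain $|D(t)|=O\big(\eta(1+\eta)(\nD+p^{-1}+\eta(k/p)^2)\big)$. Now \eqref{eq:reduce} gives \eqref{eq:prob}.
\end{proof}

The limit theorem needs only \eqref{eq:mean} and \eqref{eq:basic}, and not the last part of the proof. It allows $k=o(p)$, where \cite[Corollary 2]{FWH} asks for $k=o(p^{1/\delta})$.

\begin{coro}\label{cor:limit}
Let $p\to\infty$ with $M$ fixed, assuming (A2) and assuming (A1) for sets of at most $2\delta+2$ indices. If $\eta\to\eta_\infty\in(0,\infty)$ and $J\to J_\infty$, then $\E N_{\delta,\rho}\to\Lambda_\infty=\eta_\infty^\delta J_\infty/\delta!$. If also $k=o(p)$ and $\nD\to0$, then
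\[
\P(N_{\delta,\rho}>0)\to1-\exp(-\Lambda_\infty/\varphi_m(\delta)).
\]
\end{coro}

\subsection{Necessity of the Correction and of the Density Bound}

Take independent uniform U-scores, with $k=1$ and $\eta=1$. Then $J=1$ and $\nD=0$. For $\delta\ge2$, \cite[Theorem 2]{FWH} asserts that $\P(N_{\delta,\rho}=0)\to e^{-1/\delta!}$. This contradicts Corollary \ref{cor:limit}, because $\varphi_m(\delta)>1$. The error in \cite{FWH} lies in the dependence neighborhoods, which have at most $k^{\delta+1}$ members and so omit stars sharing vertices with the given star.

For $\delta=1$, the exponent $2$ does require (A1) for large sets. Let $m=3$, $p=k^2$ and $\eta=1$, so that $r=O(1/p)$. Split the indices into $k$ blocks of size $k$, and let $\xi_1,\dots,\xi_k$ be independent fair bits with average $\bar\xi$. Given the bits, let the U-scores be independent, with density $1+\xi_lh$ in block $l$, where $h(z_1,z_2)=(|z_1|^2-|z_2|^2)/2$. Taking $L_i$ to be the block of $i$ gives $\nD=0$, so the right side of \eqref{eq:prob} is $O(1/p)$.

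On the other hand, apply \eqref{eq:basic} conditionally on the bits, with empty lists. With $\Theta=1+\bar\xi^{\,2}\int h^2d\sigma$, it gives
\[
\P(N_{1,\rho}=0)=\E\,e^{-\Theta/2}+O(1/p),\qquad\text{while}\qquad \Lambda=\E\,\Theta+O(1/p).
\]
By strong convexity, $\E\,e^{-\Theta/2}-e^{-\E\Theta/2}$ is at least a positive constant times $\var(\bar\xi^{\,2})$. Since $\bar\xi-1/2$ is symmetric, $\var(\bar\xi^{\,2})\ge\var(\bar\xi)=1/(4k)$. The error is therefore of order $1/k=k/p$. Here the density of any $l$ scores is at most $(3/2)^l$, and relative to unnormalized surface measure it is at most $1$. So (A1) has to be understood relative to $\sigma$, as it is in the constant $\gamma_{p,\delta}$ of \cite{FWH}.

\section{Application to Spectral Screening}
\label{sec:app}

At each frequency, the procedure of \cite{FWH} assigns p-values of the form $1-e^{-\Lambda/\varphi(\delta)}$, with $J=1$. Nothing changes for $\delta=1$. For $\delta\ge2$, Corollary \ref{cor:limit} shows that these values are asymptotically too large, hence conservative, and that $\varphi_m(\delta)$ should be used instead.

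For example, when $\delta=2$ we have $H^*=3$ if $|\bV_1-\bV_2|\le1$, and $H^*=1$ otherwise. For $m=3$, integrating the area common to two unit disks gives
\[
\P(|\bV_1-\bV_2|\le1)=\frac1\pi\int_0^12s\Big(2\arccos\frac s2-\frac s2\sqrt{4-s^2}\Big)ds=1-\frac{3\sqrt3}{4\pi}.
\]
Thus $1/\varphi_3(2)=1/3+\sqrt3/(2\pi)\approx0.609$. At $\eta=1$ the limiting probability of a false discovery is about $0.26$, rather than $0.39$. The correction fades with the sample size. As $m\to\infty$, $|\bV_i-\bV_j|^2\to2$ in probability for distinct $i,j\ge1$, so $\varphi_m(\delta)\to1$ for each fixed $\delta\ge2$.

\section{Conclusion}

This paper derived the hub screening theorem of \cite{FWH} from a symmetry argument, a bound on the probability of a forest, and the derivative of a generating function. The estimate for the mean and the case $\delta=1$ hold as originally stated under (A1) and (A2). For $\delta\ge2$ the original error bound holds once the Poisson rate is divided by the constant \eqref{eq:phi}, and fails without that change.

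\end{document}
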